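# The Subgroup Regret Frontier: Tight Limits on Counterfactual Optimism in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Upper Counterfactual Confidence Bounds (UCCB) principle of Xu and Zeevi controls regret on average over contexts. We determine how far this guarantee can be strengthened to hold within subpopulations. For any collection of overlapping groups, we characterize, up to absolute constants, the vectors of group regrets attainable for all function classes of size $N$, provided $N$ exceeds a fixed polynomial in the horizon and the number of groups. The lower bound applies to every algorithm, and UCCB with a context-dependent bonus matches it. With $K$ actions and $T$ rounds, serving $m$ groups at once multiplies their regret by $\Theta(\min\{m^{1/4},(T/(K\log N))^{1/6}\})$. We extend the characterization to linear action models. There we also find the exact leading constant of the minimax regret, for every choice of action sets.

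## 1 Introduction

### 1.1 Motivation

A contextual bandit algorithm with $K$ actions and $N$ candidate reward functions can achieve regret of order $\sqrt{KT\log N}$, however many contexts there are. The UCCB algorithm of Xu and Zeevi [19] reaches this rate, up to logarithmic factors, by optimism. Its confidence bounds and its regret bound both hold after averaging over the context.

UCCB also exposes what this average may hide. It attaches to each context a counterfactual trajectory: the actions that the context would have received in all rounds. Every context, and hence every subpopulation, therefore has a regret of its own. A group that forms a fraction $q$ of the population could obtain regret about $\sqrt{KqT\log N}$ by running UCCB alone. As part of the population, it is promised only $\sqrt{KT\log N}$. With full-information feedback no such sacrifice is needed [3]. We ask two questions.

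> *Q1: Which regret guarantees can be given to many overlapping groups at once, and can any algorithm offer more than counterfactual optimism?*
>
> *Q2: In linear action models, is the average decision entropy of [19] the true cost of exploration for every action set?*

### 1.2 Contributions

**A characterization of attainable group regrets.** Every attainable vector of group regrets must satisfy two linear conditions on an "exploration profile" over contexts (Theorem 1). Conversely, UCCB attains any vector satisfying them, with the profile as its bonus (Theorem 2). The two directions differ by an absolute constant. Thus neither randomization nor unlimited computation improves this frontier by more than a constant factor.

**The price of going beyond the average.** Giving $m$ groups their stand-alone rates costs a factor of order $m^{1/4}$, until the factor saturates (Corollary 1). The optimal $L_p$ norm of the per-context regret is of order $T^{p/(p+1)}(K\log N)^{1/(p+1)}$ (Corollary 2). The square-root rate therefore holds for the first moment and for no higher moment.

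**Tight bounds for infinite actions.** For linear action models, the frontier depends on the action sets only through their dimensions $d_x$ (Theorem 3). The minimax total regret is $(1+o(1))\sqrt{\mathbb E_x[d_x]\,T\log N/2}$ (Theorem 4).

### 1.3 Contextual bandits with subgroup guarantees

Contexts $x_1,\dots,x_T$ are i.i.d. from an atomless distribution $\mathcal D$ on $\mathcal X$, and $\mathbb E_x$ denotes expectation under $\mathcal D$. Until Section 3 the actions are $1,\dots,K$, with $2\le K\le T$. In round $t$ the algorithm chooses a policy $\pi_t$ from its history and random seed. It plays $a_t=\pi_t(x_t)$ and observes $r_t\in[0,1]$.

**Assumption 1 (realizability).** The conditional mean of $r_t$ is $f(x_t,a_t)$, where $f$ belongs to a known class $\mathcal F$ of at most $N$ functions with values in $[0,1]$.

We take $N\ge3$ and write $L=\log N$. The *per-context regret* and the regret of a set $S\subseteq\mathcal X$ are
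$$
R_f(x)=\mathbb E\sum_{t=1}^T\Big(\max_a f(x,a)-f(x,\pi_t(x))\Big),\qquad \mathrm{Reg}_f(S)=\mathbb E_x[\mathbf 1_S R_f].
$$
Since $x_t$ is independent of $\pi_t$, $\mathrm{Reg}_f(S)$ is the expected regret incurred in the rounds with $x_t\in S$.

Let $\mathcal S$ be a family of at most $m$ sets of positive mass, called *groups*.

**Definition 1 (attainable budgets).** A vector $B=(B_S)_{S\in\mathcal S}$ of positive numbers is *attainable* if, for every class of size at most $N$, some algorithm has $\mathrm{Reg}_f(S)\le B_S$ for all $S\in\mathcal S$ whenever Assumption 1 holds. The algorithm may know $\mathcal F,\mathcal D,\mathcal S$ and $T$.

The finite-action lower bounds use the following condition. Polynomial class sizes of this kind arise when parametric classes are discretized.

**Assumption 2 (large classes).** $N\ge(8mT)^8$.

### 1.4 Related literature

**General function classes.** Regret of order $\sqrt{KT\log N}$, up to logarithmic factors, is obtained in [1, 9, 17, 19]. Qin and Zhang [15] extend the offline-oracle approach and prove a regret inequality that holds at every context. Our Lemma 3 is an inequality of this type for UCCB. The lower bound of [1] is $\Omega(\sqrt{KT\log N/\log K})$ and concerns total regret. For adversarial bandits with expert advice, the tight order is given in [5].

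**Guarantees for groups.** Blum and Lykouris [3] use sleeping experts to serve overlapping groups. With full information the cost is logarithmic in $m$. They also give weaker guarantees under one-sided feedback. Raghavan et al. [16] exhibit externalities of exploration in linear bandits. Baek and Farias [2] study how groups should share its cost. Lattimore [14] characterizes a Pareto frontier indexed by comparator arms. To our knowledge, the frontier across groups has not been determined for general function classes.

**Techniques.** Hiding a better action on rare contexts is an idea from apple tasting [12] and from the lower bounds in [6, 10]. Random experts give the sharp constant under full information [4]. Our truncation of likelihood ratios is adapted from soft covering [11, 18]. The new difficulty is that the learner sees the whole codebook before deciding what to measure. The upper bound in Section 3 combines Bayesian aggregation, as in [8], with a log-determinant design, as in [7, 19]. We only track its constant and localize it to groups.

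### 1.5 Organization

Section 2 treats finitely many actions and explains the main ideas. Section 3 treats linear action models, and Section 4 concludes. Complete proofs are in the appendices.

## 2 The frontier for finitely many actions

### 2.1 Exploration profiles and the lower bound

Think of $\beta(x)$ as the number of times that each apparently inferior action is tried along the counterfactual trajectory of $x$.

**Definition 2 (exploration profile).** A measurable function $\beta:\mathcal X\to[0,\infty)$ *supports* $B$ if, for every $S\in\mathcal S$:

- **(a)** $K\,\mathbb E_x[\mathbf 1_S\beta]\le B_S$;
- **(b)** $\mathbb E_x[\mathbf 1_D\beta]\ge L$ for every measurable $D\subseteq S$ with $T\mathcal D(D)\ge B_S$.

Condition (a) says that a group can afford the exploration performed on its members. Condition (b) says that every part of the group large enough to exhaust its budget receives $\log N$ exploratory samples per action.

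**Theorem 1 (lower bound).** *Under Assumption 2, if $B$ is attainable and all $B_S\ge1/T$, then some profile supports $96B$.*

**Remark.** Suppose $\mathcal S$ contains $\mathcal X$ and a partition $S_1,\dots,S_k$, with $96B_{S_i}\le T\mathcal D(S_i)$. Cut each $S_i$ into pieces of mass $96B_{S_i}/T$, apply (b) to the pieces, and apply (a) to $\mathcal X$. This gives
$$
B_{\mathcal X}\ \ge\ \frac{KTL}{2\cdot 96^2}\sum_{i=1}^k\frac{\mathcal D(S_i)}{B_{S_i}}.
$$
So if the total regret is $O(\sqrt{KTL})$, the parts cannot all be promised $o(\sqrt{KTL})$, even when each is a small fraction of the population.

### 2.2 A matching algorithm

**Algorithm 1 (UCCB with profile $\beta$).** For $t\le K$, let $\pi_t\equiv t$. For $t>K$, let $\widehat f_t\in\mathcal F$ be a least squares fit to the past data, and set
$$
\pi_t(x)\in\arg\max_a\Big\{\widehat f_t(x,a)+\frac{\beta(x)}{n_t(x,a)}\Big\},\qquad n_t(x,a)=\sum_{j<t}\mathbf 1\{\pi_j(x)=a\}.
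$$
Ties go to the smallest index. The counts at $x_t$ are computed by replaying the past policies.

This is the algorithm of [19], except that the bonus multiplier varies with the context instead of with time.

**Theorem 2 (upper bound).** *If $\beta$ supports $B$, then under Assumption 1, Algorithm 1 has $\mathrm{Reg}_f(S)\le8B_S$ for every $S\in\mathcal S$.*

### 2.3 Two consequences

Let $\tau=T/(KL)$ and suppose $\tau\ge1$. For $\alpha\in[1/2,1]$, let $\mathrm{Price}_\alpha(m)$ be the infimum of those $C$ for which the budgets
$$
B_S=C\,(KL)^{1-\alpha}\,(T\mathcal D(S))^\alpha
$$
are attainable for every family of at most $m$ groups. The choice $\alpha=1/2$ compares each group with its stand-alone rate.

**Corollary 1 (price of many groups).** *Under Assumption 2, with $\bar m=\min\{m,\tau^{1/(2-\alpha)}\}$,*
$$
\tfrac1{200}\,\bar m^{(1-\alpha)^2}\ \le\ \mathrm{Price}_\alpha(m)\ \le\ 8\,\bar m^{(1-\alpha)^2}.
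$$
*In particular, $\mathrm{Price}_{1/2}(m)=\Theta(\min\{m^{1/4},\tau^{1/6}\})$.*

Settling for a slower rate $\alpha<1$ therefore does not restore a logarithmic dependence on the number of groups.

**Corollary 2 (moments of per-context regret).** *Let $1\le p<\infty$, and let Assumption 2 hold with $m=1$. There is a class of size at most $N$ on which every algorithm has*
$$
\max_{f\in\mathcal F}\ \mathbb E_x[R_f^p]^{1/p}\ \ge\ \tfrac1{96}\,T^{p/(p+1)}(KL)^{1/(p+1)}.
$$
*On every class of size at most $N$, Algorithm 1 with a constant profile achieves this rate with constant $7$.*

### 2.4 Key ideas

**Key idea 1: planting a random code in the contexts.** Partition $\mathcal X$ into finitely many cells, and fix a reference function $f_0$ with values in $[1/4,3/4]$. For each cell $z$, let $\mu_z$ be a distribution on at most $\nu$ real functions $\delta$ of the action. We require that $\int\delta(a)\,d\mu_z=0$ for every $a$ and that $f_0+\delta\in[0,1]$. Write $\mu_x=\mu_z$ for $x\in z$.

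Because $\mathcal D$ is atomless, there are measurable maps $x\mapsto\delta_i(x,\cdot)$, $i=1,\dots,M$, that are i.i.d. with law $\mu_z$ when $x$ is drawn from $\mathcal D$ conditioned on $z$. We call $f_i=f_0+\delta_i$ a *planted family*, and let $Z_i=\{x:\delta_i(x,\cdot)\not\equiv0\}$. Rewards are Bernoulli, and $\mathbb P_i,\mathbb E_i$ refer to the interaction under $f_i$.

Define the gain, the one-step likelihood ratio and, for $s\in(0,1]$, the information cost:
$$
G(x)=\int\max_a\big(f_0(x,a)+\delta(a)\big)\,d\mu_x-\max_af_0(x,a),
$$
$$
\lambda(x,a,r,\delta)=1+\frac{\delta(a)\,(r-f_0(x,a))}{f_0(x,a)(1-f_0(x,a))},\qquad
c(x,a)=\log\int\mathbb E_{r\sim\mathrm{Ber}(f_0(x,a))}\big[\lambda^{1+s}\big]\,d\mu_x .
$$
Jensen's inequality gives $G\ge0$ and $c\ge0$. Let $C_t=\sum_{j\le t}c(x_j,a_j)$.

**Lemma 1 (planting lemma).** *Let $\Lambda\ge1$, $A\ge0$ and $\eta=\sqrt{\nu\Lambda/M}$. Every algorithm satisfies*
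$$
\max_{1\le i\le M}\mathrm{Reg}_{f_i}(Z_i)\ \ge\ T\,\mathbb E_x[G]\,\Big(\mathbb P_0(C_T\le A)-e^A\big(\Lambda^{-s}+7T\eta\big)\Big)-T\eta .
$$

An algorithm that gathers too little information under $f_0$ thus forfeits the gain under some $f_i$. We mostly use the following special case.

**Lemma 2 (variance form).** *Let $J\ge1$, $T\ge2$, $N\ge(8JT)^8$, $\nu\le2T$ and $M=\lfloor(N-1)/J\rfloor$. If*
$$
\mathbb E_0\sum_{t=1}^T\frac{\int\delta(a_t)^2\,d\mu_{x_t}}{f_0(x_t,a_t)(1-f_0(x_t,a_t))}\le\frac L{16},\tag{1}
$$
*then $\max_i\mathrm{Reg}_{f_i}(Z_i)\ge T\,\mathbb E_x[G]/4-1/(256T)$.*

**Key idea 2: one code per group suffices.** Condition (b) ranges over all subsets of a group, whereas the class must be finite and fixed before the algorithm. A planted family can perturb each cell with any probability $\phi(z)$, so it represents a fractional subset. The fractional subsets of a group with a given mass form a convex set. The minimax theorem then supplies one of them per group, and together these defeat every affordable profile.

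**Key idea 3: separating local and shared costs.** In UCCB the cost of exploration stays at the context where it is incurred. Only the estimation error can concentrate on a group.

**Lemma 3 (per-context bound).** *For Algorithm 1 there is a function $W\ge0$ with $\mathbb E_x[W]\le3TL$ such that, whenever $\beta(x)>0$,*
$$
R_f(x)\le K+4K\beta(x)+\frac{W(x)}{2\beta(x)}.
$$

**Remark.** A constant profile gives expected total regret at most $K+2\sqrt{6KTL}$. For a known horizon, the factor $\log(T/K)$ contributed by the potential lemma of [19] is therefore unnecessary.

## 3 The frontier for infinite-action spaces

Now let $\mathcal A(x)$ be a compact subset of a Euclidean space, of affine dimension $d_x$. We assume that $\mathcal A(x)$ takes finitely many values as $x$ varies. Function classes are restricted to functions that are affine in the action.

This is the linear action model of [19] with heterogeneous action sets and an intercept. Apart from the intercept coordinate, $\mathcal E=\mathbb E_x[d_x]$ is its average decision entropy. The $K$-armed problem has $d_x=K-1$.

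For a budget vector $B$, put
$$
b(x)=\min\{B_S:x\in S\in\mathcal S\},\qquad
\Gamma(B)=\max_{S\in\mathcal S}\ \frac{TL}{B_S}\,\mathbb E_x\Big[\frac{\mathbf 1_S\,d_x}{b(x)}\Big].
$$

**Theorem 3 (frontier for linear action models).**

1. *If $\Gamma(B)\le1$, then $\frac98B$ is attainable.*
2. *There are $c_0,T_0>0$, depending only on $\mathcal D$, the groups and the action sets, with the following property. If $T\ge T_0$, $N\ge T^9$, all $B_S\in[1,c_0T]$, and $B$ is attainable, then $\Gamma(100B)\le1$.*

For the whole population, Lemma 1 is precise enough to identify the constant. Let $V(T,N)$ be the infimum of the attainable budgets when $\mathcal S=\{\mathcal X\}$.

**Theorem 4 (exact leading constant).** *Fix $\mathcal D$ and the action sets, with $\mathcal E>0$. Then $V(T,N)\le\sqrt{\mathcal ET\log N/2}$ for all $T$ and $N$. If $\log N/\log T\to\infty$ and $\log N/T\to0$, then*
$$
V(T,N)=(1+o(1))\sqrt{\frac{\mathcal E\,T\log N}{2}}.
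$$

**Remark.** No special geometry of the action sets can improve the dependence on $\mathcal E$ in [19]. Simplices, cubes and balls of equal dimension have the same leading constant. For $K$ arms the value is $\sqrt{(K-1)T\log N/2}$.

## 4 Conclusion and future directions

Counterfactual optimism with a context-dependent bonus traces the whole finite-action frontier of group guarantees, up to a constant. The frontier shows a polynomial conflict between serving a population and serving its parts.

Several questions remain. We do not know the exact constants for more than one group, or the frontier for classes too small for Assumption 2. The algorithm behind Section 3 maintains a posterior over $\mathcal F$, and we have not shown that a least squares oracle suffices for the constant in Theorem 4.

## A Proofs for planted families

### A.1 Proof of Lemma 1

Let $H_t$ be the history after round $t$, including the random seed. Write $\lambda_{t,i}=\lambda(x_t,a_t,r_t,\delta_i(x_t,\cdot))$, so that $\prod_{j\le t}\lambda_{j,i}$ is the density $d\mathbb P_i/d\mathbb P_0$ on $H_t$. Define truncated densities by
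$$
u_{0,i}=1,\qquad u_{t,i}=u_{t-1,i}\lambda_{t,i}\,\mathbf 1\{u_{t-1,i}\lambda_{t,i}\le\Lambda\},\qquad U_t=\frac1M\sum_iu_{t,i}.
$$
Then $u_{t,i}\le\Lambda$ and $\mathbb E_0U_t\le1$.

**Step 1: averaging over the code.** Let $w_i\in[0,u_{t-1,i}]$ be $H_{t-1}$-measurable. Let $h$ be a function of $\delta$ with $|h|\le\kappa$, for a constant $\kappa$. It may depend on all of $H_t$, but not on $i$. We claim that
$$
\mathbb E_0\Big|\frac1M\sum_iw_i\Big(h(\delta_i(x_t,\cdot))-\int h\,d\mu_{x_t}\Big)\Big|\le\kappa\eta.\tag{2}
$$
The absolute value is at most
$$
\kappa\sum_{\delta\in\operatorname{supp}\mu_{x_t}}\Big|\frac1M\sum_iw_i\big(\mathbf 1\{\delta_i(x_t,\cdot)=\delta\}-\mu_{x_t}(\delta)\big)\Big|,
$$
which no longer involves $h$ or $a_t$. Condition on $H_{t-1}$ and on the cell $z$ of $x_t$. Each inner average has independent centered terms. Its variance is at most $\mu_z(\delta)\sum_iw_i^2/M^2\le\mu_z(\delta)\Lambda U_{t-1}/M$. Now (2) follows from $\sum_\delta\sqrt{\mu_z(\delta)}\le\sqrt\nu$ and $\mathbb E_0\sqrt{U_{t-1}}\le1$.

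**Step 2: truncation removes little mass.** Write $U_t-U_{t-1}=\xi_t-D_t$, where
$$
\xi_t=\frac1M\sum_iu_{t-1,i}(\lambda_{t,i}-1),\qquad
D_t=\frac1M\sum_iu_{t-1,i}\lambda_{t,i}\mathbf 1\{u_{t-1,i}\lambda_{t,i}>\Lambda\}.
$$
We have $0\le\lambda\le4$ and $\int(\lambda-1)\,d\mu_{x_t}=0$. Hence (2) gives $\mathbb E_0|\xi_t|\le3\eta$.

Let $Q_t=e^{-C_t}\Lambda^{-s}M^{-1}\sum_iu_{t,i}^{1+s}$. Since $y\le y^{1+s}\Lambda^{-s}$ for $y>\Lambda$,
$$
Q_t+e^{-C_t}D_t\le\frac1M\sum_iw_i\,e^{-c(x_t,a_t)}\lambda_{t,i}^{1+s},
\qquad w_i=e^{-C_{t-1}}\Lambda^{-s}u_{t-1,i}^{1+s}\le u_{t-1,i}.
$$
Integrate out $r_t$ and apply (2) to $h(\delta)=e^{-c(x_t,a_t)}\mathbb E_r[\lambda^{1+s}]$. This function has $\mu_{x_t}$-mean one. It is at most $4$, because $\lambda^s\le4$ and $\mathbb E_r\lambda=1$. Therefore
$$
\mathbb E_0[Q_t+e^{-C_t}D_t]\le\mathbb E_0Q_{t-1}+4\eta .
$$
Summing, and using $Q_0=\Lambda^{-s}$, gives $\sum_{t\le T}\mathbb E_0[e^{-C_t}D_t]\le\Lambda^{-s}+4T\eta$.

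On $\{C_T\le A\}$ we have $D_j\le e^Ae^{-C_j}D_j$ for all $j\le T$. Thus, for every $t\le T$,
$$
\mathbb E_0U_t\ \ge\ \mathbb E_0[U_t\mathbf 1\{C_T\le A\}]\ \ge\ \mathbb P_0(C_T\le A)-e^A(\Lambda^{-s}+7T\eta).\tag{3}
$$

**Step 3: regret.** Take
$$
h(\delta)=\mathbf 1\{\delta\not\equiv0\}\Big(\max_a\big(f_0(x_t,a)+\delta(a)\big)-f_0(x_t,a_t)-\delta(a_t)\Big)\in[0,1].
$$
Because $\delta$ has mean zero, $\int h\,d\mu_{x_t}\ge G(x_t)$ whatever $a_t$ is. The conditional law of $(x_t,a_t)$ given $H_{t-1}$ is the same under every $\mathbb P_i$. Changing measure and using (2),
$$
\frac1M\sum_i\mathbb E_i\,h(\delta_i(x_t,\cdot))\ \ge\ \mathbb E_0\frac1M\sum_iu_{t-1,i}\,h(\delta_i(x_t,\cdot))\ \ge\ \mathbb E_0[U_{t-1}]\,\mathbb E_x[G]-\eta.
$$
Summed over $t$, the left side is $M^{-1}\sum_i\mathrm{Reg}_{f_i}(Z_i)$. Substituting (3) finishes the proof. ∎

### A.2 Proof of Lemma 2

Take $s=1$, $\Lambda=N^{1/4}$ and $A=L/8$. Then $\mathbb E_r\lambda^2=1+\delta(a)^2/(f_0(1-f_0))$, so (1) gives $\mathbb E_0C_T\le L/16$. By Markov's inequality, $\mathbb P_0(C_T\le A)\ge1/2$.

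Since $M\ge N/(2J)$, we have $T\eta\le2(JT)^{3/2}N^{-3/8}\le1/(256T)$. Moreover,
$$
e^A(\Lambda^{-1}+7T\eta)\le N^{-1/8}+14(JT)^{3/2}N^{-1/4}\le\frac1{16}+\frac{14}{64\sqrt2}<\frac14 .
$$
Now apply Lemma 1. ∎

## B Proofs for finitely many actions

### B.1 The hard instances

Let $f_0(x,1)=1/2$ and $f_0(x,a)=1/3$ for $a\ge2$. Fix a finite partition, discarding null cells. Given an algorithm, define a profile on the cells by
$$
\beta(z)=\frac{16}{K\mathcal D(z)}\,\mathbb E_0\,\#\{t:x_t\in z,\ a_t\ne1\}\ \in[0,16T/K].
$$
For every union of cells $S$,
$$
K\,\mathbb E_x[\mathbf 1_S\beta]=96\,\mathrm{Reg}_{f_0}(S).\tag{4}
$$

For a function $\phi$ from cells to $[0,1]$, define $\mu_z$ as follows. With probability $1-\phi(z)$, take $\delta=0$. Otherwise choose an action uniformly from $\{2,\dots,K\}$ and perturb only that action, by $\pm1/3$ with a fair sign.

Then $\nu\le2K-1$ and $G=\phi/12$. The summand in (1) is zero if $a_t=1$, and otherwise equals $\phi(x_t)/(2(K-1))\le\phi(x_t)/K$. The left side of (1) is thus at most $\mathbb E_x[\phi\beta]/16$. With $M$ as in Lemma 2, we obtain
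$$
\mathbb E_x[\phi\beta]\le L\quad\Longrightarrow\quad\max_i\mathrm{Reg}_{f_i}(Z_i)\ge\frac{T\,\mathbb E_x[\phi]}{48}-\frac1{256T}.\tag{5}
$$

### B.2 Proof of Theorem 1

Use the partition generated by the groups. Call $S$ *active* if $T\mathcal D(S)\ge96B_S$. Condition (b) for $96B$ concerns only active groups. If there are none, $\beta=0$ works.

Consider the following compact convex sets of functions that are constant on cells:
$$
\mathcal C=\{\beta:\ 0\le\beta\le16T/K,\ \ K\,\mathbb E_x[\mathbf 1_S\beta]\le96B_S\text{ for all }S\in\mathcal S\},
$$
$$
\Phi_S=\{\phi:\ 0\le\phi\le\mathbf 1_S,\ \ T\,\mathbb E_x[\phi]=96B_S\}\qquad(S\text{ active}).
$$
Let $\Phi$ be the convex hull of the union of the $\Phi_S$.

Suppose first that some $\beta\in\mathcal C$ has $\mathbb E_x[\phi\beta]\ge L$ for all $\phi\in\Phi$. If $D\subseteq S$ and $T\mathcal D(D)\ge96B_S$, then the function $z\mapsto\mathcal D(D\mid z)$ dominates a member of $\Phi_S$. Hence $\mathbb E_x[\mathbf 1_D\beta]\ge L$, and $\beta$ supports $96B$.

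Otherwise, the finite-dimensional minimax theorem gives $\bar\phi\in\Phi$ with $\mathbb E_x[\bar\phi\beta]<L$ for all $\beta\in\mathcal C$. Each $\Phi_S$ is convex, so $\bar\phi$ is a convex combination of functions $\phi_S\in\Phi_S$, one for each active group.

Let $\mathcal F$ consist of $f_0$ and the planted families of these $\phi_S$, each of size $M=\lfloor(N-1)/m\rfloor$. Then $|\mathcal F|\le N$, so some algorithm meets the budgets on $\mathcal F$. By (4), its profile $\beta$ lies in $\mathcal C$. Some active group therefore has $\mathbb E_x[\phi_S\beta]<L$.

In that group's planted family, every $Z_i$ is contained in $S$. By (5) with $J=m$, some $f\in\mathcal F$ has
$$
\mathrm{Reg}_f(S)\ge2B_S-\frac1{256T}>B_S,
$$
a contradiction. ∎

### B.3 Proof of Lemma 3

Let $e_t=\widehat f_t-f$, and define
$$
W_t(x)=\sum_an_t(x,a)e_t(x,a)^2=\sum_{j<t}e_t(x,\pi_j(x))^2,\qquad W(x)=\sum_{t=K+1}^T\mathbb E\,W_t(x).
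$$

The bound on $\mathbb E_xW$ is the standard least squares argument. For $g\in\mathcal F$, put $Y_{g,j}=(g(x_j,a_j)-r_j)^2-(f(x_j,a_j)-r_j)^2$. With $v=(g-f)(x_j,a_j)$, Hoeffding's lemma gives
$$
\mathbb E[\exp(-Y_{g,j})\mid H_{j-1},x_j]\le\exp(-v^2/2)\le1-v^2/3.
$$
Averaging over $x_j$ and iterating,
$$
\mathbb E\exp\Big(\sum_{j<t}\Big[\tfrac13\mathbb E_x\big[(g-f)(x,\pi_j(x))^2\big]-Y_{g,j}\Big]\Big)\le1.
$$
Sum over $g$, keep the term $g=\widehat f_t$, and use $\sum_{j<t}Y_{\widehat f_t,j}\le0$. Jensen's inequality gives $\mathbb E\,\mathbb E_xW_t\le3L$, so $\mathbb E_xW\le3TL$.

Now fix $x$ and suppress it from the notation. Let $a^*$ be optimal, and let $\Delta(a)$ be the gap of action $a$. If $t>K$ and $a=\pi_t(x)\ne a^*$, the selection rule gives
$$
\Delta(a)\le e_t(a)-e_t(a^*)+\frac\beta{n_t(a)}-\frac\beta{n_t(a^*)}\le\frac{2\beta}{n_t(a)}+\frac{W_t}{4\beta}.
$$
The second inequality applies $|e|\le\beta/n+ne^2/(4\beta)$ to both actions.

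If $n_t(a)\Delta(a)\ge4\beta$, it follows that $\Delta(a)\le W_t/(2\beta)$. For each action with a positive gap, at most $4\beta/\Delta(a)$ selections have $1\le n_t(a)<4\beta/\Delta(a)$. These selections cost at most $4\beta$ per action. The first $K$ rounds cost at most $K$. Adding the three contributions and taking expectations proves the lemma. ∎

### B.4 Proof of Theorem 2

If $T\mathcal D(S)<B_S$, the claim follows from $R_f\le T$. Otherwise, (b) with $D=S$ and (a) give $B_S\ge KL\ge K$.

Let $D=\{x\in S:\beta(x)<TL/B_S\}$. Then $T\mathcal D(D)<B_S$, since otherwise a subset of $D$ of mass exactly $B_S/T$ would violate (b). Use $R_f\le T$ on $D$ and Lemma 3 on $S\setminus D$:
$$
\mathrm{Reg}_f(S)\le B_S+K+4B_S+\frac{B_S}{2TL}\cdot3TL\le8B_S.\qquad∎
$$

### B.5 Proof of Corollary 1

Put $\sigma_S=\tau\mathcal D(S)$, $\sigma_0=\bar m^{1-\alpha}$ and $C_*=\sigma_0^{1-\alpha}=\bar m^{(1-\alpha)^2}$. Let $b_S=C_*\sigma_S^\alpha$. The budgets with $C=C_*$ are $B_S=KLb_S$.

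**Upper bound.** A group with $\sigma_S<\sigma_0$ has $T\mathcal D(S)<B_S$ and can be discarded. The remaining groups have $b_S\ge\sigma_0$. Take $\beta(x)=\max_{S\ni x}TL/B_S$, with $\beta=0$ outside the groups. Condition (b) is immediate.

To check (a), assign each point of $S$ to a group $S'$ of least mass containing it. Let $y_{S'}/\tau$ be the mass assigned to $S'$. Then $y_{S'}\le\sigma_{S'}$ and $\sum_{S'}y_{S'}=\sigma_S$. Condition (a) reads $\sum_{S'}y_{S'}/b_{S'}\le b_S$.

If $\sigma_S\le\bar m\sigma_0$, this sum is at most
$$
\sigma_S/\sigma_0\le\sigma_S^\alpha(\bar m\sigma_0)^{1-\alpha}/\sigma_0=b_S.
$$
Otherwise $\tau\ge\sigma_S>\bar m^{2-\alpha}$, which forces $\bar m=m$. By concavity and $\alpha\ge1/2$, the sum is at most
$$
\frac1{C_*}\sum_{S'}y_{S'}^{1-\alpha}\le\frac{m^\alpha\sigma_S^{1-\alpha}}{C_*}\le b_S\,m^{\alpha+(2-\alpha)(1-2\alpha)-2(1-\alpha)^2}=b_S.
$$
Theorem 2 now gives the upper bound.

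**Lower bound.** Let $k=\max\{1,\lfloor\bar m\rfloor-1\}\ge\bar m/3$. Take $k$ disjoint groups of mass $\sigma_0/\tau$, together with their union. These exist because $k\sigma_0\le\tau$, and they form at most $m$ distinct groups.

Suppose the budgets with $C=C_*/200$ were attainable. They are at least $KL/200\ge1/T$, since $T\ge KL>44$. Theorem 1 therefore supplies a profile $\beta$.

Each small group has $96B_S=0.48\,KL\sigma_0\le T\mathcal D(S)$, so (b) gives $\mathbb E_x[\mathbf 1_S\beta]\ge L$. Condition (a) for the union then gives $kKL\le0.48\,KL\,k^\alpha\sigma_0$. This says $(k/\bar m)^{1-\alpha}\le0.48$, whereas the left side is at least $3^{-1/2}>0.57$. ∎

### B.6 Proof of Corollary 2

Let $\phi=\tau^{-p/(p+1)}$. The claimed rate is $\rho=T\phi^{1/p}=KL/\phi$. Take the class consisting of $f_0$ and the planted family of Section B.1, with one cell and $J=1$.

If an algorithm's profile has $\phi\beta>L$, then (4) gives $\mathbb E_xR_{f_0}>\rho/96$. Otherwise (5) and $T\phi\ge1$ give an $i$ with $\mathrm{Reg}_{f_i}(Z_i)\ge T\phi/96$. Since $\mathcal D(Z_i)=\phi$, Hölder's inequality gives $\mathbb E_x[R_{f_i}^p]^{1/p}\ge\rho/96$.

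For the upper bound take $\beta=L/\phi$. Lemma 3 and $R_f\le T$ give $R_f\le5\rho+\min\{T,W/(2\beta)\}$. The $p$-th moment of the last term is at most $T^{p-1}\cdot3TL/(2\beta)=\frac32\rho^p$. The triangle inequality finishes the proof. ∎

## C Proofs for infinite-action spaces

We identify the affine hull of an action set with $\mathbb R^d$. Contexts with $d_x=0$ have a single action and incur no regret.

We use the Kiefer–Wolfowitz theorem [13] in the following form. Every compact set spanning $\mathbb R^d$ carries a finitely supported distribution whose second moment matrix $\Sigma$ is invertible and satisfies $v^\top\Sigma^{-1}v\le d$ throughout the set.

### C.1 Upper bounds in Theorems 3 and 4

Fix $\gamma>0$ and an affine function $\widehat g$. Let $q$ maximize
$$
\mathbb E_q\widehat g+\frac1{8\gamma}\log\det\mathrm{Cov}_q
$$
over distributions on the action set. A maximizer exists because the first two moments range over a compact set. Let $\bar a$ and $\Sigma$ be its mean and covariance. Differentiating toward the point mass at any action $a$ gives
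$$
\widehat g(a)-\mathbb E_q\widehat g+\frac1{8\gamma}\|a-\bar a\|_{\Sigma^{-1}}^2\le\frac d{8\gamma}.
$$
If $g$ is affine and $g-\widehat g$ has slope $\theta$, then
$$
\theta^\top(a-\bar a)\le2\gamma\,\theta^\top\Sigma\theta+\frac1{8\gamma}\|a-\bar a\|^2_{\Sigma^{-1}},\qquad\theta^\top\Sigma\theta\le\mathbb E_q(g-\widehat g)^2.
$$
Adding these inequalities yields
$$
\max_ag(a)-\mathbb E_qg\le\frac d{8\gamma}+2\gamma\,\mathbb E_q(g-\widehat g)^2.\tag{6}
$$

The algorithm replaces each $r_t$ by a Bernoulli variable with mean $r_t$. It computes the posterior mean $\widehat f_t$ under the uniform prior on $\mathcal F$. It then samples $a_t$ from the above $q$, with $\widehat g=\widehat f_t(x_t,\cdot)$ and $\gamma=\gamma(x_t)$.

The mixture likelihood is at least $1/N$ times the true likelihood. Hence the expected sum of the Kullback–Leibler divergences from $\mathrm{Ber}(f(x_t,a_t))$ to $\mathrm{Ber}(\widehat f_t(x_t,a_t))$ is at most $L$. By Pinsker's inequality, $\mathbb E\sum_t2(f-\widehat f_t)(x_t,a_t)^2\le L$. Summing (6) over the rounds with $x_t\in S$,
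$$
\mathrm{Reg}_f(S)\le\frac T8\,\mathbb E_x\Big[\frac{\mathbf 1_Sd_x}{\gamma(x)}\Big]+L\sup_{x\in S}\gamma(x).
$$
For Theorem 3(1), take $\gamma(x)=b(x)/L$ on the groups and $\gamma=1$ elsewhere. For Theorem 4, take $\gamma=\sqrt{\mathcal ET/(8L)}$. ∎

### C.2 Proof of Theorem 3(2)

Partition $\mathcal X$ by group membership and action set, and let $J$ be the number of cells of positive mass. Consider a cell $z$ that lies in some group and has dimension $d\ge1$.

**The reference function.** Let $a^*$ be an action of largest Euclidean norm. Let $\Delta(a)$ be a positive multiple of $\langle a^*,a^*-a\rangle$, scaled so that $\max_a\Delta(a)=1/10$. Set $f_0=1/2-\Delta$ on $z$. On the remaining cells set $f_0=1/2$.

Since $\|a-a^*\|^2\le2\langle a^*,a^*-a\rangle$, the vectors $v_a=(a-a^*)/\sqrt{\Delta(a)}$, for $a\ne a^*$, are well defined and bounded. They span $\mathbb R^d$. Apply Kiefer–Wolfowitz to their closure and approximate the support points. This gives a finitely supported distribution $w$ on actions other than $a^*$ with
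$$
\Sigma=\sum_yw_yv_yv_y^\top,\qquad\|v_a\|^2_{\Sigma^{-1}}\le2d\quad\text{for all }a\ne a^*.
$$

**The planted family.** Put $\omega=16b(z)/(T\mathcal D(z))$. For small enough $c_0$, we have $\omega\le\Delta(y)$ on the support of $w$. With probability $w_y\omega/\Delta(y)$, choose $y$ and a fair sign, and set
$$
\delta(a)=\pm\frac2d\,(y-a^*)^\top\Sigma^{-1}(a-a^*).
$$
With the remaining probability, and on all other cells, set $\delta=0$. Cauchy–Schwarz gives $|\delta|\le4/10$, so $f_0+\delta\in[0,1]$.

To bound the gain, evaluate the perturbed function at $y$ for the positive sign and at $a^*$ for the negative sign. Using $\sum_yw_y\|v_y\|^2_{\Sigma^{-1}}=d$, we find that on $z$,
$$
G\ge\frac\omega2\sum_yw_y\Big(\frac2d\|v_y\|_{\Sigma^{-1}}^2-1\Big)=\frac\omega2,
\qquad
\int\delta(a)^2d\mu_z=\frac{4\omega}{d^2}\|a-a^*\|^2_{\Sigma^{-1}}\le\frac{8\omega\Delta(a)}d.
$$
Thus $T\,\mathbb E_x[G]\ge8b(z)$. Since $f_0(1-f_0)\ge0.24$, the left side of (1) is at most $34\,\omega\,\mathrm{Reg}_{f_0}(z)/d$.

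**Conclusion.** Let $\mathcal F$ contain $f_0$ and one planted family of size $\lfloor(N-1)/J\rfloor$ for each such cell. The hypotheses of Lemma 2 on $N$ and $\nu$ hold once $T_0$ is large enough. Take an algorithm that meets the budgets on $\mathcal F$.

If (1) held for the family of $z$, some member would incur regret at least $2b(z)-1/(256T)>b(z)$ within $z$. That would violate the budget of a group containing $z$. So (1) fails, which gives
$$
\mathrm{Reg}_{f_0}(z)>\frac{Ld}{16\cdot34\,\omega}\ge10^{-4}\,\frac{TL\,\mathcal D(z)\,d}{b(z)}.
$$
Summing over the cells of each group yields $\Gamma(B)\le10^4$, that is, $\Gamma(100B)\le1$. ∎

### C.3 Lower bound in Theorem 4

Partition $\mathcal X$ by action set and let $f_0\equiv1/2$. On each cell with $d_x\ge1$, apply Kiefer–Wolfowitz to the vectors $(1,a)$. This gives a finitely supported design $q$, with mean $\bar a$ and covariance $\Sigma$, such that $\|a-\bar a\|^2_{\Sigma^{-1}}\le d_x$ for all actions $a$.

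Fix $s\in(0,1/6)$ and define $\varepsilon$ by $2\varepsilon^2\mathcal ET=(1-6s)L$. Then $\varepsilon\to0$. Plant $M=N$ functions using
$$
\delta(a)=\varepsilon\,(y-\bar a)^\top\Sigma^{-1}(a-\bar a),\qquad y\sim q,
$$
and $\delta=0$ where $d_x=0$. This perturbation has mean zero and satisfies
$$
|\delta|\le\varepsilon d_x,\qquad\int\delta(a)^2d\mu_x\le\varepsilon^2d_x,\qquad G(x)\ge\varepsilon\,\mathbb E_{y\sim q}\|y-\bar a\|^2_{\Sigma^{-1}}=\varepsilon d_x.
$$

Here $\lambda=1\pm2\delta(a)$ with equal probabilities. For small $\varepsilon$, Taylor's theorem gives
$$
c(x,a)\le\frac{2s(1+s)\,\varepsilon^2d_x}{1-2\varepsilon\max_{x'}d_{x'}}.
$$
The right side does not depend on the action. Set $A=s(1-4s)L$, and note that $(1+s)(1-6s)<1-4s$. By the law of large numbers for $\sum_td_{x_t}$, we have $\mathbb P_0(C_T\le A)\to1$, uniformly over algorithms.

Take $\Lambda=N^{1-3s}$. The support size $\nu$ is fixed and $\log T=o(L)$. Hence $T\eta\to0$ and
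$$
e^A(\Lambda^{-s}+7T\eta)\le N^{-s^2}+7T\sqrt\nu\,N^{-s/2}\to0.
$$
Lemma 1 now gives
$$
V(T,N)\ge(1-o(1))\,\varepsilon\mathcal ET=(1-o(1))\sqrt{(1-6s)\,\mathcal ETL/2}.
$$
Letting $s\downarrow0$ completes the proof. ∎
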